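\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\Q{\mathcal{Q}}
\def\Y{\mathcal{Y}}
\def\W{\mathcal{W}}
\def\tr{\mathop{\rm tr}}
\def\eps{\varepsilon}

\title{\bf The Optimal Error of T-Sketching:\\ $\Theta(r/\eps)$ Non-Adaptive Products for Low Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The T-sketching algorithm of Qi and Yu approximates a third order tensor from its T-products with two random tensors of sizes $k$ and $l$. To come within a factor $1+\eps$ of the best squared error at tubal rank $r$, earlier analyses need $k+l$ of order at least $r/\eps^2$, even for matrices. We prove that $k+l=O(r/\eps)$ suffices if the output is simply truncated to tubal rank $r$. We also show that the sketch recovers squared T-singular values at the rate $1/k$. We then determine, to first order, the best error ratio over all test tensors and all reconstructions. It is $1+(1+o(1))(r/k+r/l)$, and a singular value shrinkage attains it. Thus the optimal number of non-adaptive products is $(4+o(1))r/\eps$, for tensors and for matrices.
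\end{abstract}

\section{Introduction}

Let $\A\in\R^{m\times n\times p}$ be a tensor that can be read only once, and let $r\ge1$ be a target tubal rank. The least Frobenius-norm error at tubal rank $r$ is the tail energy $\tau_{r+1}(\A)$. We look for an approximation $\hat\A$ with
\begin{equation}\label{goal}
\EE\|\A-\hat\A\|_F^2\le(1+\eps)\,\tau_{r+1}^2(\A).
\end{equation}

Qi and Yu \cite{QY21} proposed to draw Gaussian random tensors $\B\in\R^{n\times k\times p}$ and $\C\in\R^{l\times m\times p}$ and to keep only the sketch
\begin{equation}\label{sketch}
\Y=\A*\B,\qquad \W=\C*\A,
\end{equation}
where $*$ is the T-product. We count this as $k+l$ non-adaptive products. For $p=1$ they are matrix-vector products. Following the matrix method of \cite{TYUC17}, Qi and Yu take the factor $\Q$ of a T-QR factorization of $\Y$ and return $\Q*(\C*\Q)^\dagger*\W$. The error ratio stated for this approximation is
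\begin{equation}\label{old}
(1+f(r,k))(1+f(k,l)),\qquad f(s,t):=\frac{s}{t-s-1}.
\end{equation}
To get (\ref{goal}) from (\ref{old}), one needs $k$ of order $r/\eps$ and $l$ of order $r/\eps^2$, and the output has tubal rank $k$ rather than $r$. The factor $1+f(k,l)$ is not a weakness of the analysis. For $p=1$ it is exactly the factor by which the least-squares step inflates the expected squared error.

This leaves three questions.

1. Can (\ref{goal}) be reached with $O(r/\eps)$ products and with tubal rank $r$?

2. How accurately does the sketch determine the T-singular values?

3. What is the smallest error that any method can obtain from (\ref{sketch})?

\medskip
We answer them as follows. No constant below depends on $m$, $n$ or $p$.

1. Yes, and the sketch need not be changed. If $l\ge3k$, truncating the output to tubal rank $r$ gives the ratio $1+O(r/k)$ (Theorem \ref{main}).

2. Every squared T-singular value is recovered with expected error $O(\|\A\|_F^2/k)$ (Theorem \ref{values}).

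3. For large $m$ and $n$, no test tensors and no reconstruction can beat the ratio $(1+f(r,k))(1+f(r,l))$ (Theorem \ref{lower}). A shrinkage reconstruction attains $1+(1+o(1))(r/k+r/l)$ as $\min\{k,l\}/r\to\infty$ (Theorem \ref{sharp}). So the term $k/l$ in (\ref{old}) can be replaced by $r/l$, and by nothing smaller.

\medskip
The idea behind the first answer is this. The least-squares error is large in the Frobenius norm, but it is spread over $k$ directions, and truncation discards most of it. A bound on its spectral norm alone gives only the ratio $1+O(\sqrt{r/k})$. We show that the error is much smaller on the singular vectors that compete for the first $r$ places, and that the rest of the error acts only to second order.

Section 2 collects preliminaries, and Section 3 contains three deterministic perturbation bounds. The algorithms are given in Section 4. The first two questions are answered in Section 5, and the third in Sections 6 and 7.

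\subsection{Related Works}

{\bf T-SVD and T-Sketching} The T-product, the T-SVD and its Eckart-Young theorem are due to Kilmer and Martin \cite{KM11}. A two-pass randomized T-SVD was given in \cite{ZSKA18}. T-singular values, the tensor tail energy and T-sketching come from \cite{QY21}. The Gaussian tensors of \cite{QY21,ZSKA18} apply one real Gaussian matrix to complex Fourier slices. Such a matrix is not unitarily invariant, so the usual independence arguments do not apply directly. We therefore prove the estimates we need and do not use the error bounds of those two papers.

{\bf One-Pass Matrix Sketching} Two-sided sketches go back to \cite{CW09,WLRT08}. The reconstruction above is analyzed in \cite{CW09,TYUC17} and is also called the generalized Nystr\"om method \cite{Na20}. For its truncation to rank $r$, the bound in \cite{TYUC17} is $\tau_{r+1}$ plus twice the untruncated error, which stays away from $\tau_{r+1}$ when the tail is flat. Amsel et al.\ \cite{Am25} obtain the ratio $1+\eps$ with $k=O(r/\eps)$ and $l=O(r/\eps^3)$. A projection-cost preserving sketch \cite{CEMMP15} followed by a sketched regression needs $O(r/\eps^2)$ products. We know of no smaller earlier count for general matrices.

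Boutsidis, Woodruff and Zhong \cite{BWZ16} reduce the storage to $O((m+n)r/\eps)+{\rm poly}(r/\eps)$. They use a third sketch whose sides have order at least $r/\eps^2$, so the number of products does not fall. A storage lower bound of order $(m+n)r/\eps$ bits is in \cite{CW09}. With adaptive products, order $r/\eps^{1/3}$ suffices up to logarithms \cite{BCW22}. See \cite{CY26,EKN26} for recent work.

{\bf Tools} Identity (\ref{split}) is the device behind the range finder analysis of \cite{HMT11}. Truncation under a perturbation of small spectral norm was studied in \cite{AM07}. Identity (\ref{delta}) was used by Rei{\ss} and Wahl \cite{RW20} for principal component analysis. Second order accuracy of generalized Nystr\"om singular values was studied by perturbation theory in \cite{LAN24}. Our shrinkage rule is a positive-part Efron-Morris rule \cite{EM72}. The lower bound adapts the flat prior argument for random design regression; see \cite{Mo22}.

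\subsection{Notations}

Tensors are written in script letters and matrices in capital letters. For a matrix $M$, $\|M\|$ is the spectral norm, $M^H$ the conjugate transpose and $M^\dagger$ the pseudo-inverse. Its singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, its SVD truncated to $r$ terms is $[M]_r$, and $\tau_j^2(M)=\sum_{i\ge j}\sigma_i^2(M)$. We call a matrix orthonormal if its columns are.

The letter $c$ is a positive absolute constant that may change from line to line, and $a\lesssim b$ means $a\le cb$. For a random variable, $\|\xi\|_{L^q}=(\EE|\xi|^q)^{1/q}$. For a random matrix this notation refers to its spectral norm. Throughout, $k\le\min\{m,n\}$.

\section{T-Products and Gaussian Random Tensors}

Let $\bar A^{(1)},\dots,\bar A^{(p)}$ be the frontal slices of ${\rm fft}(\A,[\ ],3)$. By \cite{KM11}, the Fourier slices of $\A*\B$ are $\bar A^{(j)}\bar B^{(j)}$, and $\|\A\|_F^2=\frac1p\sum_j\|\bar A^{(j)}\|_F^2$. The tubal rank is the largest rank of a Fourier slice. The T-singular values and tail energies are given by
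\begin{equation}\label{tsv}
\sigma_i^2(\A)=\frac1p\sum_{j=1}^p\sigma_i^2(\bar A^{(j)}),\qquad
\tau_i^2(\A)=\frac1p\sum_{j=1}^p\tau_i^2(\bar A^{(j)}).
\end{equation}
Here singular values are sorted in the Fourier domain, as in \cite{LLOQ21}. The entrywise nonnegative T-SVD used in \cite{QY21} need not exist, as the tube $(1,-1)$ shows. By Theorem 4.3 of \cite{KM11}, $\tau_{r+1}(\A)$ is the distance from $\A$ to the tensors of tubal rank at most $r$.

As in \cite{QY21,ZSKA18}, a {\bf Gaussian random tensor} has independent $N(0,1)$ entries in its first frontal slice and zeros elsewhere. All its Fourier slices equal this one real matrix. We call a real matrix with $l$ rows {\bf normalized Gaussian} if its entries are independent $N(0,1/l)$.

\begin{lemma}\label{hw}
Let $\Gamma\in\R^{a\times d}$ be standard Gaussian and $u\ge0$. Let $\Pi\in\CC^{a\times a}$ and $T\in\CC^{b\times a}$ be fixed. Each of the following holds with probability at least $1-4e^{-u}$:
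\begin{align}
\|\Gamma^\top\Pi\Gamma-(\tr\Pi)I\|&\lesssim\|\Pi\|_F\sqrt{d+u}+\|\Pi\|(d+u),\label{hw1}\\
\|T\Gamma\|&\le\|T\|_F+c\|T\|\sqrt{d+u}.\label{hw2}
\end{align}
For $q\ge1$, the $L^q$ norms of the left sides obey the same bounds with $u=q$.
\end{lemma}
{\bf Proof} Treating real and imaginary parts separately, we may take $\Pi$ real. For real unit vectors $x,y$, the number $x^\top\Gamma^\top\Pi\Gamma y$ is a Gaussian quadratic form with matrix $xy^\top\otimes\Pi$ and mean $x^\top y\tr\Pi$. By the Hanson-Wright inequality \cite{RV13}, it differs from its mean by more than $c(\|\Pi\|_F\sqrt v+\|\Pi\|v)$ with probability at most $2e^{-v}$. Take $v=u+5d$ and let $x,y$ run through a $1/4$-net of the sphere with at most $9^d$ points. This gives (\ref{hw1}). The choice $\Pi=T^HT$ gives (\ref{hw2}). The moment bounds follow by integrating the tails.
\qed

The {\bf real hull} of a complex matrix $U$ with $d$ columns is a real orthonormal matrix $E$ that spans the real and imaginary parts of those columns. It has at most $2d$ columns, and $EE^\top U=U$.

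\begin{lemma}\label{inv}
Let $G$ be normalized Gaussian with $l\ge12$ rows, and let $U$ be a fixed complex orthonormal matrix with at most $l/3$ columns. Then $GU$ has full column rank almost surely, and $\|(GU)^\dagger\|_{L^q}\lesssim1$ for $1\le q\le l/6$.
\end{lemma}
{\bf Proof} Passing to the real hull, the least singular value of $GU$ is at least that of a normalized Gaussian matrix $G'$ of size $l\times d$, where $d=\lfloor2l/3\rfloor$. By Proposition 10.4 of \cite{HMT11}, for $u\ge1$ we have $\|G'^\dagger\|\ge elu/(l-d+1)$ with probability at most $u^{-(l-d+1)}$. So $\|G'^\dagger\|\ge3eu$ with probability at most $u^{-l/3}$, and we integrate.
\qed

\section{Perturbation of Truncation and Shrinkage}

In this section $M,N\in\CC^{k\times n}$ are fixed, $k\le n$, and $X=M+N$. Let $M=\sum_{i=1}^ks_iu_iv_i^H$ be an SVD with $s_1\ge\cdots\ge s_k$. Put $U_h=[u_1,\dots,u_h]$, $V_h=[v_1,\dots,v_h]$ and
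$$\delta=\|N\|,\qquad \nu_h=\|U_h^HNV_h\|\le\delta.$$
The point of the next two bounds is that $\delta$ appears only through its square.

\begin{proposition}\label{trunc}
Let $1\le r<k$ and $\tau=\tau_{r+1}(M)$. Let $h\ge r$ be the number of indices $i$ such that $i\le r$ or $s_i^2>s_{r+1}^2/2$. Then
$$\|M-[X]_r\|_F^2\le\tau^2+103\,r\delta^2+14\,r\tau\,\frac{\nu_h}{\sqrt h}.$$
\end{proposition}
{\bf Proof} Write $[X]_r=PX$, where $P$ is an orthogonal projector of rank $r$. Let $P_0=U_rU_r^H$, $D=P-P_0$, $d_i=\|Du_i\|^2$ and $\mu=s_{r+1}^2$. We have $d_i=1-\|Pu_i\|^2$ for $i\le r$ and $d_i=\|Pu_i\|^2$ for $i>r$. Hence $\sum_{i\le r}d_i=\sum_{i>r}d_i\le r$, and
\begin{equation}\label{delta}
\Delta:=\|P_0M\|_F^2-\|PM\|_F^2=\sum_{i\le r}s_i^2d_i-\sum_{i>r}s_i^2d_i=\sum_i|s_i^2-\mu|\,d_i.
\end{equation}
By orthogonality,
\begin{equation}\label{t1}
\|M-PX\|_F^2=\tau^2+\Delta+\|PN\|_F^2\le\tau^2+\Delta+r\delta^2.
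\end{equation}
Let $Z=DM$. Expanding $\|PX\|_F^2\ge\|P_0X\|_F^2$, we get
\begin{equation}\label{t2}
\Delta\le2|\langle Z,N\rangle|+r\delta^2.
\end{equation}

Split $Z=Z_0+Z_1$ with $Z_0=U_hU_h^HZV_hV_h^H$. The ranks of $Z_0$ and $Z_1$ are at most $2r$ and $4r$. If $i>h$, then $s_i^2\le|s_i^2-\mu|$. If $j>h$, then $\mu\le2|s_j^2-\mu|$. So $s_i^2\le|s_i^2-\mu|+2|s_j^2-\mu|$ whenever $\max\{i,j\}>h$. Since $D$ is Hermitian,
$$\|Z_1\|_F^2=\sum_{\max\{i,j\}>h}s_i^2|u_j^HDu_i|^2\le3\Delta.$$
Next, $\|Z_0\|_F^2\le\|Z\|_F^2=\Delta+2\omega$, where $\omega=\sum_{i>r}s_i^2d_i\le\min\{\tau^2,r\mu\}$. The definition of $h$ gives $(h-r)\mu\le2\tau^2$. Therefore $h\omega\le r\tau^2+(h-r)r\mu\le3r\tau^2$.

By the duality of the nuclear and spectral norms,
$$|\langle Z,N\rangle|\le\sqrt{4r}\,\|Z_1\|_F\,\delta+\sqrt{2r}\,\|Z_0\|_F\,\nu_h
\le5\delta\sqrt{r\Delta}+\sqrt{12}\,r\tau\frac{\nu_h}{\sqrt h}.$$
Insert this in (\ref{t2}) and use $10\delta\sqrt{r\Delta}\le\Delta/2+50r\delta^2$. We obtain $\Delta\le102r\delta^2+14r\tau\nu_h/\sqrt h$. Now apply (\ref{t1}).
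\qed

\begin{proposition}\label{pert}
Suppose that $s_i>0$, and let $h$ be the number of indices $j$ with $s_j>s_i/2$. Then
$$|\sigma_i^2(X)-s_i^2|\le5\delta^2+4\|M\|_F\frac{\nu_h}{\sqrt h}.$$
\end{proposition}
{\bf Proof} First, $\sigma_i(X)\ge\sigma_i(U_h^HXV_h)\ge s_i-\nu_h$. Second, $\sigma_i(X)\le\|X-[M]_{i-1}\|$. Take unit vectors $x,y$. Let $a,b$ be the lengths of their components orthogonal to $U_h$ and $V_h$ respectively, and let $w=\sqrt{(a^2+b^2)/2}$. Then
$$|x^H(X-[M]_{i-1})y|\le s_i(1-w^2)+\tfrac12s_iw^2+\nu_h+2\delta w\le s_i+\nu_h+2\delta^2/s_i.$$
With Weyl's inequality, $\xi:=|\sigma_i(X)-s_i|\le\min\{\delta,\nu_h+2\delta^2/s_i\}$. So $|\sigma_i^2(X)-s_i^2|\le2s_i\xi+\xi^2\le2s_i\nu_h+5\delta^2$. Finally, $hs_i^2\le4\|M\|_F^2$.
\qed

For $\beta\ge0$, let $g_\beta(x)=\max\{x-\beta/x,0\}$ for $x>0$, and $g_\beta(0)=0$. Let $g_\beta(X)$ be the result of applying $g_\beta$ to the singular values of $X$.

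\begin{proposition}\label{shrink}
Let $n\ge2k$, $\beta>0$ and $\hat\beta,\xi\ge0$. Suppose that $\|NN^H-\beta I\|$, $\|NV_k\|^2$ and $|\hat\beta-\beta|$ are all at most $\xi^2$. Then
$$\|M-g_{\hat\beta}(X)\|_F\le\Big(\sum_{i=1}^k\frac{\beta s_i^2}{\beta+s_i^2}\Big)^{1/2}+7\xi\sqrt k.$$
\end{proposition}
{\bf Proof} The singular values of $N(I-V_kV_k^H)$ lie within $\sqrt2\,\xi$ of $\sqrt\beta$. Take an SVD of this matrix with right singular vectors orthogonal to $V_k$, and replace all $k$ singular values by $\sqrt\beta$. The result $N_0$ satisfies $N_0N_0^H=\beta I$, $MN_0^H=0$ and $\|N-N_0\|\le(1+\sqrt2)\xi$.

Let $X_0=M+N_0$. Then $X_0X_0^H=MM^H+\beta I$, so $g_\beta(X_0)=FX_0$ with $F=MM^H(MM^H+\beta I)^{-1}$. Hence
$$\|M-g_\beta(X_0)\|_F^2=\|(I-F)M\|_F^2+\beta\|F\|_F^2=\sum_i\frac{\beta s_i^2}{\beta+s_i^2}.$$
The function $g_\beta(x)$ is $2$-Lipschitz in $x$ and in $\sqrt\beta$. For Hermitian $S,T$ with eigenpairs $(\lambda_i,x_i)$ and $(\mu_j,y_j)$, any function $g$ satisfies $\|g(S)-g(T)\|_F^2=\sum_{i,j}|g(\lambda_i)-g(\mu_j)|^2|x_i^Hy_j|^2$. Apply this to the odd extension of $g_\beta$ and the Hermitian dilations of $X$ and $X_0$. It gives $\|g_\beta(X)-g_\beta(X_0)\|_F\le2\|X-X_0\|_F\le2(1+\sqrt2)\xi\sqrt k$. Also $\|g_{\hat\beta}(X)-g_\beta(X)\|_F\le2\xi\sqrt k$. The triangle inequality completes the proof.
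\qed

\section{T-Sketching Algorithms with Truncation and Shrinkage}

Both algorithms use the sketch (\ref{sketch}), with independent Gaussian random tensors $\B$ and $\C$ whose first frontal slices are $B$ and $C$. Algorithm 1 is the algorithm of \cite{QY21} followed by a truncation. For $p=1$ it is the fixed-rank algorithm of \cite{TYUC17}. Real Fourier slices are processed in real arithmetic.

\begin{algorithm}[H]
\caption{T-Sketching with truncation}
\begin{algorithmic}
\STATE \textbf{Input:} the sketch $(\Y,\W)$, the matrix $C$, a rank $r\le k$
\STATE \textbf{Output:} $\hat\A_r$, of tubal rank at most $r$
\STATE 1 $\bar\Y\leftarrow{\rm fft}(\Y,[\ ],3)$; $\bar\W\leftarrow{\rm fft}(\W,[\ ],3)$;
\STATE 2 \textbf{for} $j\leftarrow1$ \textbf{to} $\lfloor p/2\rfloor+1$ \textbf{do}
\STATE 3 \quad $Q\leftarrow$ the $m\times k$ orthonormal factor of a QR factorization of $\bar Y^{(j)}$;
\STATE 4 \quad $X\leftarrow(CQ)^\dagger\bar W^{(j)}$;
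\STATE 5 \quad $\tilde A^{(j)}\leftarrow Q[X]_r$;
\STATE 6 \textbf{end}
\STATE 7 Fill in the other slices by conjugate symmetry and return ${\rm ifft}(\tilde\A,[\ ],3)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{T-Sketching with shrinkage}
\begin{algorithmic}
\STATE \textbf{Input:} the sketch $(\Y,\W)$, the matrix $C$, a working rank $t\le\min\{k,l\}$
\STATE \textbf{Output:} $\check\A$, of tubal rank at most $t$
\STATE Run Algorithm 1 with steps 3 and 5 replaced by
\STATE $3'$ \quad $Q\leftarrow$ the $t$ leading left singular vectors of $\bar Y^{(j)}$;
\STATE $5'$ \quad $\hat\beta\leftarrow\|\bar W^{(j)}-CQX\|_F^2/l^2$; \ $\tilde A^{(j)}\leftarrow Q\,g_{\hat\beta}(X)$.
\end{algorithmic}
\end{algorithm}

The sketch occupies $(mk+nl)p$ numbers and costs $O(mn(k+l)p)$ flops. For $k\le l$, either reconstruction costs $O((m+n)lp(k+\log p))$ flops if the output is kept in factored form.

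We analyze one frequency at a time. Write $A\in\CC^{m\times n}$ for the Fourier slice, $Y=AB$ and $W=CA$. From now on we rescale so that $B^\top$ and $C$ are normalized Gaussian. The outputs do not change, and step $5'$ reads $\hat\beta=\|W-CQX\|_F^2/l$. In both algorithms $Q$ is independent of $C$. Put
$$M=Q^HA,\qquad R=A-QM,\qquad N=(CQ)^\dagger CR.$$
Then $Q^HR=0$, and $X=M+N$ whenever $CQ$ has full column rank. For every $Z$,
\begin{equation}\label{pyth}
\|A-QZ\|_F^2=\|R\|_F^2+\|M-Z\|_F^2.
\end{equation}
Since $A^HA=M^HM+R^HR$, Weyl's inequality gives
\begin{equation}\label{weyl}
\sigma_i^2(A)-\|R\|^2\le\sigma_i^2(M)\le\sigma_i^2(A).
\end{equation}
It follows that
\begin{equation}\label{twopass}
\|R\|_F^2+\tau_{r+1}^2(M)=\|A\|_F^2-\sum_{i\le r}\sigma_i^2(M)\le\tau_{r+1}^2(A)+r\|R\|^2.
\end{equation}

Finally, let $k\ge12$ and $d\le k/3$. Let $V_*$ hold the $d$ leading right singular vectors of $A$, and put $A_1=AV_*V_*^H$, $A_2=A-A_1$ and $B_1=V_*^HB$. By Lemma \ref{inv}, $B_1B_1^\dagger=I$ almost surely. Hence
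\begin{equation}\label{split}
A=YB_1^\dagger V_*^H+A_2-A_2BB_1^\dagger V_*^H.
\end{equation}

\section{Error Bounds for T-Sketching with Truncation}

In this section $Q$ comes from Algorithm 1, $l\ge3k$ and $\rho=\lfloor k/4\rfloor$. We begin with the size of $R$ and $N$.

\begin{proposition}\label{range}
If $q\ge1$ and $k\ge12q$, then $\|R\|_{L^q}+\|N\|_{L^q}\lesssim\tau_{\rho+1}(A)/\sqrt k$.
\end{proposition}
{\bf Proof} Write $\lambda=\tau_{\rho+1}(A)/\sqrt k$ and use (\ref{split}) with $d=\lfloor k/3\rfloor$. We have $\|A_2\|_F\le\sqrt k\lambda$. Since $d+1-\rho\ge k/12$, we also have $\|A_2\|^2\le12\lambda^2$. As $(I-QQ^H)Y=0$,
$$\|R\|\le\|A_2\|+\|A_2B\|\|B_1^\dagger\|,\qquad \|R\|_F\le\|A_2\|_F+\sqrt k\,\|A_2B\|\|B_1^\dagger\|.$$
Lemmas \ref{hw} and \ref{inv} give $\|A_2B\|_{L^{2q}}\lesssim\lambda$ and $\|B_1^\dagger\|_{L^{2q}}\lesssim1$. By H\"older's inequality, $\|R\|$ and $\|R\|_F/\sqrt k$ have $L^q$ norms at most $c\lambda$.

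Now condition on $B$. The same two lemmas show that $\|N\|\le\|(CQ)^\dagger\|\|CR\|$ has $L^q$ norm at most $c(\|R\|+\|R\|_F/\sqrt l)$. Integrate over $B$.
\qed

The next proposition shows that a fixed small block of $N$ is much smaller than $N$. Note that $CQ$ and $CR$ need not be independent, because $C$ is real while $Q$ and $R$ are complex.

\begin{proposition}\label{block}
Let $q\ge1$ and $k\ge12q$. Condition on $B$, and let $U\in\CC^{k\times h}$ and $V\in\CC^{n\times h}$ be orthonormal matrices that depend only on $B$. Then
$$\big(\EE_C\|U^HNV\|^q\big)^{1/q}\lesssim\sqrt{\frac{h+q}{l}}\;\|R\|.$$
\end{proposition}
{\bf Proof} Let $E$ be the real hull of $RV$. It has at most $2h$ columns. Let $Q_1$ be an orthonormal basis of the vectors in ${\rm range}(Q)$ that are orthogonal to both $QU$ and $E$. Complete it to an orthonormal basis $[Q_0,Q_1]$ of ${\rm range}(Q)$. Then $Q_0$ has at most $3h$ columns, and its range contains that of $QU$. So $\|U^HNV\|\le\|Q_0^HQNV\|$.

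The matrix $QNV$ minimizes $\|C(Z-RV)\|_F$ over all $Z$ with columns in ${\rm range}(Q)$. Let $\Pi$ be the orthogonal projector of $\CC^l$ onto ${\rm range}(CQ_1)^\perp$. Eliminating the coefficients of $Q_1$ from this least-squares problem, we get
$$Q_0^HQNV=(Q_0^HC^\top\Pi CQ_0)^{-1}\,Q_0^HC^\top\Pi CRV.$$
Since $\|\Pi CQ_0x\|=\min_y\|C(Q_0x+Q_1y)\|$, the inverse has norm at most $\|(CQ)^\dagger\|^2$. By Lemma \ref{inv}, its $L^{2q}$ norm is at most $c$.

Write $C=GE^\top+C'$, where $G=CE$ and $C'=C(I-EE^\top)$. Then $G$ is normalized Gaussian and independent of $C'$. As $CQ_1=C'Q_1$, the projector $\Pi$ depends only on $C'$. Also $CRV=GE^\top RV$ and $Q_0^HEE^\top RV=Q_0^HRV=0$. Therefore
$$Q_0^HC^\top\Pi CRV=\Big[Q_0^HE\Big(G^\top\Pi G-\frac{\tr\Pi}{l}I\Big)+(C'Q_0)^H\Pi G\Big]E^\top RV.$$
Condition on $C'$. By (\ref{hw1}) and $h+q\le l$, the first term in the bracket has $L^{2q}$ norm at most $c\sqrt{(h+q)/l}$. The matrix $(C'Q_0)^H\Pi$ has rank at most $3h$. So by (\ref{hw2}), the second term has $L^{2q}$ norm at most $c\|C'Q_0\|\sqrt{(h+q)/l}$. One more use of (\ref{hw2}) gives $\|C'Q_0\|_{L^{2q}}\lesssim1$. H\"older's inequality now gives the conclusion.
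\qed

We can now answer the first question.

\begin{theorem}\label{main}
Let $\A\in\R^{m\times n\times p}$, $q\ge1$, $k\ge\max\{4r,24q\}$, $l\ge3k$ and $\rho=\lfloor k/4\rfloor$. The output $\hat\A_r$ of Algorithm 1 has tubal rank at most $r$ and satisfies
\begin{equation}\label{moment}
\Big\|\,\|\A-\hat\A_r\|_F^2-\tau_{r+1}^2(\A)\Big\|_{L^q}\lesssim\frac{\sqrt{r(r+q)}}{k}\,\tau_{r+1}(\A)\,\tau_{\rho+1}(\A).
\end{equation}
In particular,
$$\EE\|\A-\hat\A_r\|_F^2\le\Big(1+\frac{cr}{k}\Big)\tau_{r+1}^2(\A),$$
and $\|\A-\hat\A_r\|_F^2\le(1+c(r+q)/k)\,\tau_{r+1}^2(\A)$ with probability at least $1-e^{-q}$.
\end{theorem}
{\bf Proof} Consider one Fourier slice $A$. By (\ref{weyl}), $\tau_{r+1}(M)\le\tau_{r+1}(A)$. So (\ref{pyth}), (\ref{twopass}) and Proposition \ref{trunc} give
$$0\le\|A-Q[X]_r\|_F^2-\tau_{r+1}^2(A)\le r\|R\|^2+103r\|N\|^2+14r\tau_{r+1}(A)\frac{\nu_h}{\sqrt h}.$$
By Proposition \ref{range} with exponent $2q$, the first two terms have $L^q$ norm at most $cr\tau_{\rho+1}^2(A)/k$. The number $h\ge r$ and the singular vectors of $M$ depend only on $B$. Hence Propositions \ref{block} and \ref{range} give
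$$\Big\|\frac{\nu_h}{\sqrt h}\Big\|_{L^q}\lesssim\sqrt{\frac{1+q/r}{l}}\;\frac{\tau_{\rho+1}(A)}{\sqrt k}.$$
Since $\rho\ge r$ and $l\ge k$, this proves (\ref{moment}) for the slice.

Now average over the slices. Minkowski's inequality needs no independence between them. By (\ref{tsv}) and the Cauchy-Schwarz inequality,
$$\frac1p\sum_j\tau_{r+1}(\bar A^{(j)})\,\tau_{\rho+1}(\bar A^{(j)})\le\tau_{r+1}(\A)\,\tau_{\rho+1}(\A).$$
This proves (\ref{moment}). The last two claims follow from the case $q=1$ and from Markov's inequality.
\qed

The untruncated approximation of \cite{QY21} is $\hat\A_k$. Its T-singular values answer the second question.

\begin{theorem}\label{values}
Let $k\ge24$, $l\ge3k$ and $\rho=\lfloor k/4\rfloor$. For every $i\le k$,
$$\EE\,|\sigma_i^2(\hat\A_k)-\sigma_i^2(\A)|\lesssim\frac{\|\A\|_F\,\tau_{\rho+1}(\A)}{k}.$$
\end{theorem}
{\bf Proof} For one slice, (\ref{weyl}) and Proposition \ref{pert} give
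$$|\sigma_i^2(QX)-\sigma_i^2(A)|\le\|R\|^2+5\|N\|^2+4\|A\|_F\,\nu_h/\sqrt h.$$
If $\sigma_i(M)=0$, this holds without the last term by Weyl's inequality. By Propositions \ref{range} and \ref{block}, the expectation is at most $c\|A\|_F\tau_{\rho+1}(A)/k$. Average over the slices as before.
\qed

For real matrices no real hull is needed, so Lemma \ref{inv} allows $2l/3$ columns. Both theorems then hold for $l\ge3k/2$. This includes the choice $l=2k+1$ of \cite{TYUC17}.

\section{A Lower Bound for All T-Sketching Methods}

A {\bf T-sketching method} of size $(k,l)$ draws real test tensors $(\B,\C)$ from any joint distribution that does not depend on $\A$. It returns any measurable, possibly randomized, function $\hat\A$ of $(\B,\C,\A*\B,\C*\A)$. The tubal rank of $\hat\A$ and the running time are unrestricted. The method has {\bf ratio} $\kappa$ if $\EE\|\A-\hat\A\|_F^2\le\kappa\,\tau_{r+1}^2(\A)$ for all $\A\in\R^{m\times n\times p}$.

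\begin{theorem}\label{lower}
Let $r+2\le k<n$ and $r+2\le l<m$. If a T-sketching method of size $(k,l)$ has ratio $\kappa$, then
$$\kappa\ge\frac{(m-l)(n-k)}{(m-r)(n-r)}\,(1+f(r,k))(1+f(r,l)).$$
\end{theorem}
{\bf Proof} Restrict to tensors whose frontal slices are all equal. Only their first Fourier slice is nonzero, and the first Fourier slices of $\B$ and $\C$ are real. So it is enough to treat $p=1$.

Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ be uniformly random orthonormal matrices, and let $\Gamma\in\R^{m\times n}$ be standard Gaussian. Take them independent of each other and of the method. Put $P_1=I-UU^\top$ and $P_2=I-VV^\top$. For $a,\lambda>0$, define
$$Z=P_1\Gamma P_2+a(\Gamma-P_1\Gamma P_2),\qquad A=\lambda UV^\top+Z.$$
The matrix
$$(U+\lambda^{-1}P_1ZV)(\lambda V^\top+U^\top Z)=A-P_1\Gamma P_2+\lambda^{-1}P_1ZVU^\top Z$$
has rank at most $r$. Hence, for fixed $a$,
\begin{equation}\label{prior}
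\limsup_{\lambda\to\infty}\EE\,\tau_{r+1}^2(A)\le\EE\|P_1\Gamma P_2\|_F^2=(m-r)(n-r).
\end{equation}

Condition on $B,C,U,V$. Choose orthonormal $E_1\in\R^{m\times(m-l)}$ and $E_2\in\R^{n\times(n-k)}$, depending only on $(B,C)$, with $CE_1=0$ and $E_2^\top B=0$. Let $T=E_1^\top ZE_2$. The sketch depends on $Z$ only through $Z-E_1TE_2^\top$.

The matrix $Z$ is Gaussian, and its inverse covariance is at most $P_1\otimes P_2+a^{-2}I$. For a Gaussian vector, the conditional covariance of one block given the rest is the inverse of the corresponding block of the inverse covariance. So, given $Z-E_1TE_2^\top$, the covariance of $T$ is at least $(S_1\otimes S_2+a^{-2}I)^{-1}$, where $S_i=E_i^\top P_iE_i$. No estimate of $T$ has mean squared error below the trace of this covariance. Therefore
$$\kappa\,\EE\,\tau_{r+1}^2(A)\ge\EE\|A-\hat A\|_F^2\ge\EE\tr(S_1\otimes S_2+a^{-2}I)^{-1}.$$
Let $\lambda\to\infty$ and then $a\to\infty$. By (\ref{prior}) and monotone convergence,
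$$\kappa(m-r)(n-r)\ge\EE\big[\tr S_1^{-1}\cdot\tr S_2^{-1}\big].$$

Given $(B,C)$, the two traces are independent. Write $U=H(H^\top H)^{-1/2}$ with $H$ standard Gaussian. Let $H_2=E_1^\top H$, and let $H_1\in\R^{l\times r}$ hold the coordinates of $H$ in an orthonormal basis of ${\rm range}(E_1)^\perp$. With $J=E_1^\top U$ we have $S_1=I-JJ^\top$, and so
$$\tr S_1^{-1}=m-l+\tr\big((I-J^\top J)^{-1}J^\top J\big)=m-l+\tr\big((H_1^\top H_1)^{-1}H_2^\top H_2\big).$$
The matrices $H_1$ and $H_2$ are independent, and $\EE(H_1^\top H_1)^{-1}=I/(l-r-1)$. Thus $\tr S_1^{-1}$ has conditional mean $(m-l)(1+f(r,l))$. In the same way, $\tr S_2^{-1}$ has conditional mean $(n-k)(1+f(r,k))$.
\qed

\section{The Optimal Frobenius-Norm Error}

We now show that Algorithm 2 meets this bound to first order. There are two cases. If the spectrum beyond $t$ is flat, the two sketches lose at most about $r/k$ and $r/l$ times the squared tail energy. If it is not flat, the extra $t-r$ directions gain more than the first $r$ lose. We need two propositions.

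\begin{proposition}\label{iso}
Let $G\in\R^{l\times m}$ be normalized Gaussian, $0<\theta\le1$ and $t\le\theta^2l$. Fix an orthonormal $U\in\CC^{m\times t}$ and a complex matrix $T$ with $U^HT=0$. Put $b=\|T\|_F^2/l$ and $F=U^HG^\top GT$. With probability at least $1-ce^{-\theta^2l}$,
$$\|U^HG^\top GU-I\|\lesssim\theta,\qquad\|FF^H-bI\|\lesssim\theta(b+\|T\|^2).$$
\end{proposition}
{\bf Proof} We use Lemma \ref{hw} with $u=\theta^2l$. Let $E$ be the real hull of $U$, $G_0=GE$ and $S=G_0^\top G_0$. By (\ref{hw1}), $\|S-I\|\lesssim\theta$. This gives the first claim.

Let $T'=(I-EE^\top)T$. Since $U^HEE^\top T=0$,
$$F=U^HE(S-I)E^\top T+U^HE\,G_0^\top GT'.$$
The first term has norm at most $c\theta\|T\|$. The matrix $GT'$ is independent of $G_0$. So, given $G_0$, the matrix $G_0^\top GT'$ has the law of $l^{-1/2}S^{1/2}\Gamma^\top T'$, where $\Gamma$ is standard Gaussian with at most $2t$ columns. We have $0\le b-\|T'\|_F^2/l\le2\theta^2\|T\|^2$. By (\ref{hw1}),
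$$\|l^{-1}\Gamma^\top T'T'^H\Gamma-bI\|\lesssim\theta\sqrt b\,\|T\|+\theta^2\|T\|^2.$$
As $E^\top U$ is orthonormal, expanding $FF^H$ gives the second claim.
\qed

\begin{proposition}\label{pca}
There is an absolute constant $c_0\in(0,1/12]$ with the following property. Let $0<\zeta\le1$, $0<\theta\le c_0\zeta^2$ and $t\le\theta^2k$, and let $Q$ come from Algorithm 2. Suppose that $\sigma:=\sigma_{t+1}(A)>0$, and put $\alpha=\tau_{t+1}^2(A)/k$. With probability at least $1-ce^{-\theta^2k}$:

(a) $\|R\|\le(1+c\theta)\sqrt\alpha+c\sigma$;

(b) if $\sigma\ge\zeta\sqrt\alpha$, then $\sigma_t(M)\gtrsim\zeta^3\sigma$.
\end{proposition}
{\bf Proof} Use (\ref{split}) with $d=t$, and let $Y_i=A_iB$. Then $Y=Y_1+Y_2$ and $Y_1^HY_2=0$. Apply Proposition \ref{iso} with $G=B^\top$, $U=V_*$ and $T=A_2^H$, and apply (\ref{hw1}) with $d=u=k$. With the stated probability,
\begin{gather}
\|B_1B_1^H-I\|\lesssim\theta,\qquad\|B_1Y_2^HY_2B_1^H-\alpha I\|\lesssim\theta(\alpha+\sigma^2),\label{e1}\\
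\|Y_2^HY_2-\alpha I\|\le\xi:=c(\sigma\sqrt\alpha+\sigma^2).\label{e2}
\end{gather}
For small $c_0$, (\ref{e1}) implies that $Y$ has rank at least $t$.

(a) Let $x$ be a unit vector orthogonal to $Q$. Write $x=x_0+x_1$, where $x_0\perp{\rm range}(Y)$, $x_1=Yw$, and $w$ lies in the span of the right singular vectors of $Y$ with index above $t$. By (\ref{split}) and (\ref{e1}),
$$\|x_0^HA\|\le\sigma+\|Y_2B_1^\dagger\|\le(1+c\theta)\sqrt\alpha+c\sigma.$$
Since $Y_1$ has rank at most $t$, (\ref{e2}) shows that the eigenvalues of $Y^HY$ with index above $t$ lie in $[\alpha-\xi,\alpha+\xi]$. If $\xi\le\alpha/2$, then $\sigma\lesssim\sqrt\alpha$ and $\|w\|^2\le2/\alpha$. So
$$\|Y_1^Hx_1\|=\|(Y^HY-\alpha I)w-(Y_2^HY_2-\alpha I)w\|\le2\xi\|w\|\lesssim\sigma.$$
If $\xi>\alpha/2$, then $\alpha\lesssim\sigma^2$, and $\|Y_1^Hx_1\|\le\|Y^Hx_1\|+\|Y_2\|\le2\sqrt{\alpha+\xi}\lesssim\sigma$. In both cases, (\ref{e1}) gives $\|x_1^HA_1\|\lesssim\|x_1^HY_1\|\lesssim\sigma$. Also $\|x_1^HA_2\|\le\sigma$. This proves (a).

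(b) We have $Y_1B_1^H=AV_*B_1B_1^H$ and $\sigma_t(AV_*)\ge\sigma$. By (\ref{e1}),
$$\sigma_t^2(Y)\ge\sigma_t^2(YB_1^H)/\|B_1\|^2\ge(1-c\theta)(\alpha+\sigma^2)\ge\alpha+\sigma^2/2.$$
The last step uses $\alpha\le\sigma^2/\zeta^2$ and the smallness of $c_0$. Hence $\sigma_t(Y)\ge\sqrt\alpha+\zeta\sigma/6$.

Let $\lambda=c_1\zeta\sigma$, where $c_1<1$ is a small absolute constant. Split the SVD of $A$ as $A'+A''$, where $A''$ collects the singular values that are at most $\lambda$. Then $\|A''\|_F^2\le k\alpha$. The matrix $V'$ of right singular vectors of $A'$ has at most $t+k\alpha/\lambda^2\lesssim k\zeta^{-4}$ columns. By (\ref{hw2}), with probability at least $1-8e^{-k}$,
$$\|A''B\|\le\sqrt\alpha+c\lambda\le\sqrt\alpha+\zeta\sigma/12,\qquad\|V'^HB\|\lesssim\zeta^{-2}.$$
For every unit vector $x\in{\rm range}(Q)$ we then have
$$\sqrt\alpha+\zeta\sigma/6\le\|x^HY\|\le\|x^HA\|\,\|V'^HB\|+\sqrt\alpha+\zeta\sigma/12.$$
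Thus $\|x^HA\|\gtrsim\zeta^3\sigma$, which is (b).
\qed

\begin{theorem}\label{sharp}
For every $\eta\in(0,1)$ there are integers $K$ and $L$, depending only on $\eta$, with the following property. If $t=Kr$ and $\min\{k,l\}\ge Lr$, then for every $\A\in\R^{m\times n\times p}$ the output of Algorithm 2 satisfies
$$\EE\|\A-\check\A\|_F^2\le\Big(1+(1+\eta)\Big(\frac rk+\frac rl\Big)\Big)\tau_{r+1}^2(\A).$$
\end{theorem}
{\bf Proof} By (\ref{tsv}), it is enough to treat one slice $A$, with output $\check A=Qg_{\hat\beta}(X)$. We first choose $\zeta$ small in terms of $\eta$, then $K$ large in terms of $\zeta$. We set $\theta=(\zeta/K)^2$, and finally choose $L\ge K/\theta^2$ large. Thus $t\le\theta^2\min\{k,l\}$ and $t\sqrt\theta=r\zeta$.

Keep $\sigma$ and $\alpha$ from Proposition \ref{pca}. If $\sigma=0$, then almost surely $R=0$, $\hat\beta=0$ and $\check A=A$. So assume $\sigma>0$, which forces $R\ne0$. Put
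$$\tau=\tau_{r+1}(A),\quad\gamma=\frac{\tau^2}{k}+\frac{\tau^2}{l},\quad\beta=\frac{\|R\|_F^2}{l},\quad\Lambda=\beta+\|R\|^2.$$
We have $\alpha\le\tau^2/k$. By (\ref{twopass}), $\beta\le\tau^2/l+\theta^2\|R\|^2$.

{\it The shrinkage step.} Condition on $B$. Let $s_1\ge\cdots\ge s_t$ be the singular values of $M$, and let $V_t$ hold its right singular vectors. Apply Proposition \ref{iso} with $G=C$ and $U=Q$, once to $T=R$ and once to $T=RV_t$. In the second case $b\le\theta^2\|R\|^2$. Since $N=(Q^HC^\top CQ)^{-1}Q^HC^\top CR$, we obtain
$$\|NN^H-\beta I\|\lesssim\theta\Lambda,\qquad\|NV_t\|^2\lesssim\theta\Lambda.$$
Next, $l\hat\beta=\|CR\|_F^2-\|CQN\|_F^2$, and $\|CQN\|_F^2\lesssim t\Lambda$. Apply (\ref{hw1}) to the vector of all entries of $\sqrt l\,C$, with $d=1$, $u=\theta^2l$ and $\Pi=I_l\otimes RR^H/l$. It shows that $\|CR\|_F^2$ differs from $\|R\|_F^2$ by at most $c\theta\|R\|_F^2$. Hence $|\hat\beta-\beta|\lesssim\theta\Lambda$. These estimates fail with probability at most $ce^{-\theta^2l}$.

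When they hold, Proposition \ref{shrink}, for matrices with $t$ rows, gives
\begin{align*}
\|M-g_{\hat\beta}(X)\|_F^2&\le\sum_{i=1}^t\frac{\beta s_i^2}{\beta+s_i^2}+ct\sqrt\theta\,\Lambda\\
&\le r\beta+\tau_{r+1}^2(M)-(t-r)\frac{s_t^4}{\beta+s_t^2}+cr\zeta\Lambda.
\end{align*}
By (\ref{pyth}) and (\ref{twopass}),
\begin{equation}\label{gain}
\|A-\check A\|_F^2-\tau^2\le(1+c\zeta)\,r\Lambda-(K-1)\,r\,\frac{s_t^4}{\beta+s_t^2}.
\end{equation}

{\it The two cases.} Suppose that the conclusions of Proposition \ref{pca} also hold. If $\sigma<\zeta\sqrt\gamma$, part (a) gives $\|R\|^2\le\tau^2/k+c\zeta\gamma$, and so $\Lambda\le(1+c\zeta)\gamma$. For small $\zeta$, the right side of (\ref{gain}) is then at most $(1+\eta/2)r\gamma$.

If $\sigma\ge\zeta\sqrt\gamma$, part (a) gives $\Lambda\lesssim\sigma^2/\zeta^2$, and part (b) gives $s_t\gtrsim\zeta^3\sigma$. Hence $s_t^4/(\beta+s_t^2)\gtrsim\zeta^{14}\sigma^2$. If $K$ is a large enough multiple of $\zeta^{-16}$, the right side of (\ref{gain}) is negative.

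{\it The exceptional event.} The event excluded above has probability at most $ce^{-\theta^2v}$, where $v=\min\{k,l\}$. By the Eckart-Young theorem, $\|(I-QQ^H)Y\|_F\le\|A_2B\|_F$. So (\ref{split}) gives
$$\|R\|_F\le\|A_2\|_F+2\|A_2B\|_F\|B_1^\dagger\|.$$
Also $\|N\|_F\le\|(CQ)^\dagger\|\|CR\|_F$ and $\|X-g_{\hat\beta}(X)\|_F^2\le t\hat\beta\le\|CR\|_F^2$. For a fixed $T$ and a normalized Gaussian $G$, Minkowski's inequality shows that $\|GT\|_F$ has $L^8$ norm at most $c\|T\|_F$. With Lemma \ref{inv} and H\"older's inequality, we get $\EE\|A-\check A\|_F^4\lesssim\tau^4$.

By the Cauchy-Schwarz inequality, the exceptional event contributes at most $c\tau^2e^{-\theta^2v/2}$ to the expected squared error. For large $L$, this is at most $\eta\tau^2/(2v)\le\eta r\gamma/2$. Adding the two contributions proves the theorem.
\qed

Let $\kappa(r,k,l)$ be the infimum of the ratios that T-sketching methods of size $(k,l)$ can guarantee for all $m,n>\max\{k,l\}$. For every $p$, Theorems \ref{lower} and \ref{sharp} give
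$$\kappa(r,k,l)=1+(1+o(1))\Big(\frac rk+\frac rl\Big)\qquad\mbox{as }\ \frac{\min\{k,l\}}{r}\to\infty,$$
uniformly in $r$ and $p$. Padding the test tensors extends the lower bound to sizes below $r+2$, where the ratio is at least $2$. Hence, as $\eps\to0$, the least $k+l$ for which (\ref{goal}) can be guaranteed in all such dimensions is $(4+o(1))r/\eps$. By Theorem \ref{main}, it remains $\Theta(r/\eps)$ when the output must have tubal rank at most $r$.

The constants $c$, $K$ and $L$ have not been optimized, and we report no numerical experiments. We have not determined the sharp leading constant for outputs of tubal rank at most $r$. We also do not know whether $\kappa(r,k,l)$ equals $(1+f(r,k))(1+f(r,l))$ exactly.

\end{document}
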